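# When Is the Minimax Denoiser a DUDE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A denoiser that does not know the noise level can be judged by its largest error probability over all source-channel pairs that explain the noisy statistics. We ask for which kinds of noise this minimax loss equals the maximin loss, so that the discrete universal denoiser (DUDE) for a least favorable channel is minimax. We answer the question for every irreducible semigroup of channels whose error probability does not depend on the input symbol. Equality holds for all sources and all intervals of noise levels if and only if the substitution rates are ultrametric. For such noise the Bayes loss is concave in the noise level, and the minimax denoiser is found by bisection, each step taking time linear in the table of context counts. This covers the binary symmetric channel, for which the opposite conclusion had been reported. It also covers the $M$-ary symmetric channel, for which simulated annealing had been proposed. For every other semigroup in the class, some hidden Markov source has a gap that no window length removes.

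## I. INTRODUCTION

The DUDE of [1] denoises the output of a known memoryless channel without knowing the source. Gemelos, Sigurjónsson and Weissman [2], [3] treated the case in which the channel is only known to belong to a given set. Several source-channel pairs may then produce the same output law, and they proposed to minimize the worst loss over these pairs. In [3] they computed the minimax denoiser for the binary symmetric channel (BSC) by solving three convex programs. For $M$-ary symmetric channels they suggested either a separate analysis for each $M$ or simulated annealing. They also argued, in [3, Section VIII], that minimax and maximin differ already for the BSC, and concluded that the DUDE with an estimated channel is in general not minimax.

That conclusion is incorrect when the crossover probability ranges over an interval, as it does in the rest of [3]. This raises the question studied here: *which kinds of noise have the property that minimax equals maximin for every source?* The loss is in general not concave in the noise level, so the minimax theorem does not settle the matter. The answer turns out to be geometric. The alphabet must split into nested clusters, with symbols in smaller clusters confused at higher rates.

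Later work on unknown discrete channels has taken other directions. Nötzel and Winter [4] use several noisy copies of the signal, Ahn and Moon [5] estimate the channel iteratively, and Frey, Manton and Zhu [6] approach the Bayes loss when the noisy law determines the joint law. For Gaussian noise of unknown variance and squared error, Tachella, Davies and Jacques [7] solve a related saddle point problem. There Stein's formula makes the objective affine in the variance, a simplification that is absent here. We know of no earlier characterization of the kind given below.

The semigroups that appear in our answer are known. They are finite, homogeneous instances of the isotropic semigroups of Bendikov, Grigor'yan, Pittet and Woess [8]. The last step of our converse is a relative of the theorem of Friedland, Hershkowitz and Schneider [9] on matrices all of whose powers have nonpositive off-diagonal entries. We prove the version we need.

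Section II fixes notation and Section III states the characterization. Section IV shows that under ultrametric noise the loss of a DUDE lies below its tangent line. Section V turns this into a saddle point and an algorithm, and revisits the example of [3]. Section VI proves the converse. Section VII treats a family with input-dependent error probabilities, and Section VIII concludes.

## II. DEFINITIONS AND NOTATION

The alphabet $\mathcal A$ has $M\ge2$ symbols, and the loss is Hamming loss. Distributions are row vectors, $\mathsf U$ is the uniform distribution, and $J$ is the matrix with all entries $1/M$.

The channel at *noise level* $t\ge0$ is $\Pi_t=e^{tQ}$, where $Q$ is an irreducible Markov generator. We use the same notation for negative $t$. Except in Section VII, we assume that the error probability does not depend on the input:
$$\Pi_t(x,x)=1-\delta(t)\qquad\text{for all }x\in\mathcal A,\ t\ge0. \tag{1}$$
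Additive noise on any finite group satisfies (1). Letting $t\to\infty$ in (1) shows that the stationary law is uniform, so $\Pi_t\to J$ and $\Pi_t$ is doubly stochastic. Differentiating (1) at zero shows that every polynomial in $Q$ has constant diagonal. This applies in particular to the spectral projections of $Q$.

A level $t$ is *feasible* for a stationary law $P_{\mathbf Z}$ if some input process gives the output law $P_{\mathbf Z}$ through $\Pi_t$. All smaller levels are then feasible, which is the monotonicity required in [3, Section VII].

A *context model* is a finite set of contexts $c$, with weights $\omega_c>0$ summing to one and distributions $q_c$ on $\mathcal A$. Put $p_{c,t}=q_c\Pi_{-t}$. A *rule* $f$ outputs $x$ with probability $f_c(x|z)$ when it sees $z$ in context $c$. Its loss is
$$L(t,f)=1-\sum_c\omega_c\sum_{x,z}p_{c,t}(x)\,\Pi_t(x,z)\,f_c(x|z). \tag{2}$$

A stationary $P_{\mathbf Z}$ and a window order $k$ define a context model. The contexts are the values of $(Z_{-k}^{-1},Z_1^k)$ of positive probability, and $q_c$ is the conditional law of $Z_0$. For feasible $t$, the vector $p_{c,t}$ is the conditional law of $X_0$ given the context. Thus (2) is the error probability of the sliding window denoiser $f$. It is the functional $G_k$ of [3], and the criterion used in [3, Section VIII].

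Let $\rho(t)=\min_fL(t,f)$ be the Bayes loss. We call a rule that attains it a DUDE($t$). Such a rule outputs a maximizer of $p_{c,t}(x)\Pi_t(x,z)$ over $x$, and may break ties at random. For empirical context statistics this is the rule of [1]. On an interval $[a,b]$ of levels, the minimax and maximin losses are
$$\overline\mu=\min_f\max_{a\le t\le b}L(t,f),\qquad \underline\mu=\max_{a\le t\le b}\rho(t). \tag{3}$$
Always $\overline\mu\ge\underline\mu$. For a stationary source we write $\overline\mu_k$ and $\underline\mu_k$. Both are nonincreasing in $k$, and their limits are denoted $\overline\mu_\infty$ and $\underline\mu_\infty$.

## III. THE CHARACTERIZATION

### A. Hierarchical Noise

Let $\mathcal P_0,\dots,\mathcal P_r$ be partitions of $\mathcal A$, each strictly coarser than the one before, with $\mathcal P_0$ the singletons and $\mathcal P_r=\{\mathcal A\}$. Suppose all blocks of $\mathcal P_j$ have the same size $n_j$. Let $R_j$ be the channel that replaces a symbol by a uniform symbol of its block in $\mathcal P_j$. We call $Q$ *hierarchical* if, for some such partitions,
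$$Q=\sum_{j=1}^r\kappa_j(R_j-I),\qquad \kappa_j>0. \tag{4}$$

### B. Main Result

*Theorem 1:* For an irreducible generator $Q$ satisfying (1), the following are equivalent.

1. For every stationary $P_{\mathbf Z}$, every $k$ and every interval $[a,b]$ of feasible levels, $\overline\mu_k=\underline\mu_k$, and some DUDE($t^*$) with $\rho(t^*)=\underline\mu_k$ is minimax.
2. For every stationary ergodic hidden Markov $P_{\mathbf Z}$ and every feasible $b$, we have $\overline\mu_\infty=\underline\mu_\infty$ on $[0,b]$.
3. $Q$ is hierarchical.
4. $Q$ is symmetric, and for all distinct $x,y,z$,
$$Q(x,z)\ge\min\{Q(x,y),\,Q(y,z)\}. \tag{5}$$

The $M$-ary symmetric channel is the case $r=1$ of (4). Kimura's two-parameter model of DNA substitutions [10] satisfies (5) exactly when the transition rate is at least the rate of each transversion. Condition (5) fails for symbols made of two or more independently flipped bits. It also fails for nearest-neighbor noise on a cycle of length at least four.

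Clearly 1) implies 2). We show that 3) implies 1) in Sections IV and V, and that 2) implies 3) in Section VI. The remaining equivalence is elementary.

**Proof that 3) and 4) are equivalent:** Under (4), $Q(x,z)=\sum_{j\ge h}\kappa_j/n_j$, where $h$ is the first level at which the distinct symbols $x,z$ share a block. This gives 4).

Conversely, under 4) the relation "$x=z$ or $Q(x,z)\ge\eta$" is an equivalence relation for each $\eta>0$. As $\eta$ varies, the classes with at least two elements form a nested family, which contains $\mathcal A$ by irreducibility. Summing over this family gives $Q=\sum_B\kappa_B(R_B-I)$ with $\kappa_B>0$, where $R_B$ averages over $B$ and fixes the other symbols.

A zero-sum vector supported on $B$ and constant on each smaller class is an eigenvector of $-Q$, with eigenvalue $\lambda_B=\sum_{C\supseteq B}\kappa_C$. These vectors and the constants span the space. Hence, for $\theta\ge0$, the spectral projection of $-Q$ onto the eigenvalues at most $\theta$ averages over the maximal classes $B$ with $\lambda_B>\theta$, and fixes the other symbols. Its diagonal is constant, so its blocks have equal size. The spectral decomposition of $Q$ now has the form (4). □

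## IV. THE DUDE UNDER HIERARCHICAL NOISE

Assume (4). Put $R_{r+1}=0$, $E_j=R_j-R_{j+1}$ and $\lambda_j=\sum_{i>j}\kappa_i$, so that $\lambda_0>\dots>\lambda_r=0$. Then
$$\Pi_t=\sum_{j=0}^re^{-\lambda_jt}E_j=e^{-\lambda_0t}I+\sum_{j=1}^r\big(e^{-\lambda_jt}-e^{-\lambda_{j-1}t}\big)R_j. \tag{6}$$
For $t>0$ it follows that $\Pi_t(x,z)=\pi_h$, where $h$ is the first level at which $x$ and $z$ share a block, and $\pi_0>\dots>\pi_r>0$. The *children* of a block of $\mathcal P_{j+1}$ are the blocks of $\mathcal P_j$ inside it.

### A. Structure of the Decision Rule

For a vector $p$, let $\bar p_B$ be its average on a block $B$. For a map $d:\mathcal A\to\mathcal A$, let $\sigma(B)$ be the fraction of $z\in B$ with $d(z)\in B$.

*Lemma 1:* Let $p$ be a real vector whose entries sum to one. Suppose either that $d$ is the identity, or that $t>0$ and $d(z)$ maximizes $p(x)\Pi_t(x,z)$ over $x$ for every $z$. Then, for all blocks $B\subseteq C$,
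$$\sum_{z\in C:\ d(z)\in B}\big(p(d(z))-\bar p_B\big)\ge0, \tag{7}$$
and for every block $B$ that is not a singleton,
$$\sigma(B)\le\sum_{B'\text{ child of }B}\sigma(B'). \tag{8}$$

**Proof:** Both statements are immediate for the identity. In the other case write $\Pi=\Pi_t$. Since $\Pi>0$ and $p$ has a positive entry, $p(d(z))>0$ for every $z$. We establish three facts.

(a) *The symbol $d(z)$ maximizes $p$ on the smallest block containing $z$ and $d(z)$.* Indeed, every $y$ in that block has $\Pi(y,z)\ge\Pi(d(z),z)$.

(b) *If $z\notin B$ and $d(z)\in B$, then $d(B)\subseteq B$.* Let $x=d(z)$, and let $D\supsetneq B$ be the smallest block containing $x$ and $z$. Take $w\in B$ and $y\notin B$. If $y\in D$, then $p(y)\le p(x)$ by (a), and $\Pi(y,w)<\Pi(x,w)$. If $y\notin D$, then
$$p(y)\Pi(y,w)=p(y)\Pi(y,z)\le p(x)\Pi(x,z)<p(x)\Pi(x,w).$$
In both cases $x$ is strictly better than $y$ as a reconstruction of $w$.

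(c) *If $z,w\in B$, $d(z)\in B$ and $d(w)\notin B$, then $p(w)\le p(d(z))$.* With $y=d(w)$ we have
$$p(w)\pi_0\le p(y)\Pi(y,w)=p(y)\Pi(y,z)\le p(d(z))\Pi(d(z),z)\le p(d(z))\pi_0.$$

In (7), the terms with $z\notin B$ are nonnegative by (a). The other terms are indexed by $B_0=\{z\in B:d(z)\in B\}$, which we may assume nonempty. Let $m$ be the average of $p(d(z))$ over $B_0$. By (a), the average of $p$ over $B_0$ is at most $m$. By (c), $p\le m$ on $B\setminus B_0$. Hence $\bar p_B\le m$, which proves (7).

For (8), suppose some $z\in B$ is sent into a child $B'$ of $B$ that does not contain $z$. Then $\sigma(B')=1$ by (b), and (8) holds. Otherwise $\sigma(B)$ is the average of the numbers $\sigma(B')$. □

### B. The Tangent Inequality

We write $L'$ for the derivative of $L$ in the noise level.

*Lemma 2:* Let $t\ge0$, and suppose $p_{c,t}R_1\ge0$ for all $c$. Let $f$ be a deterministic DUDE($t$), taken to be the identity if $t=0$. Then
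$$L(t+s,f)\le L(t,f)+sL'(t,f)\qquad\text{for all real }s. \tag{9}$$

**Proof:** It suffices to treat one context. Let $p=p_{c,t}$, and let $d$ be the map used by $f$ in that context. For matrices $F,F'$ define the bilinear form
$$[F,F']=\sum_z(pF)(d(z))\,F'(d(z),z).$$
Lemma 1 gives two families of inequalities:
$$[I-R_h,R_l]\ge0\quad(1\le h\le l\le r),\qquad [R_h,E_j]\ge0\quad(0\le j<h\le r). \tag{10}$$
For the first, $n_l[I-R_h,R_l]$ is the sum of (7) over $B\in\mathcal P_h$, with $C$ the block of $\mathcal P_l$ containing $B$. For the second, the vector $pR_h=pR_1R_h$ is nonnegative and has a constant value $v_B$ on each $B\in\mathcal P_{j+1}$. Hence, by (8),
$$[R_h,E_j]=\sum_{B\in\mathcal P_{j+1}}v_B\Big(\sum_{B'\text{ child of }B}\sigma(B')-\sigma(B)\Big)\ge0.$$

Put $w_j=e^{-\lambda_jt}$. By (6), the context's contribution to $1-L(t+s,f)$ is $\omega_cS(s)$, where
$$S(s)=[\Pi_{-s},\Pi_{t+s}]=\sum_{i,j}e^{(\lambda_i-\lambda_j)s}\,w_j\,[E_i,E_j].$$
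Fix $s$. The function $\psi(\xi)=e^{\xi s}-1-\xi s$ is convex, with minimum $\psi(0)=0$. Writing $\psi_{ij}=\psi(\lambda_i-\lambda_j)$, we have
$$S(s)-S(0)-sS'(0)=\sum_{i\ne j}\psi_{ij}\,w_j\,[E_i,E_j]. \tag{11}$$
Individual terms may be negative, so we sum by parts.

Since $R_h=\sum_{i\ge h}E_i$, the terms with $i>j$ add up to
$$\sum_jw_j\sum_{h>j}(\psi_{hj}-\psi_{h-1,j})\,[R_h,E_j].$$
This is nonnegative by (10), because $\psi$ is nonincreasing on $(-\infty,0]$.

For $1\le h\le j$ put $\beta_{hj}=w_j(\psi_{h-1,j}-\psi_{hj})$, and put $\beta_{h,h-1}=0$. Since $I-R_h=\sum_{i<h}E_i$, the terms with $i<j$ add up to
$$\sum_{h\ge1}\sum_{j\ge h}\beta_{hj}\,[I-R_h,E_j]=\sum_{h\ge1}\sum_{l\ge h}(\beta_{hl}-\beta_{h,l-1})\,[I-R_h,R_l].$$
The difference $\psi_{h-1,j}-\psi_{hj}$ is the increment of $\psi$ over the interval $[\lambda_h-\lambda_j,\lambda_{h-1}-\lambda_j]\subset[0,\infty)$. This interval has fixed length and moves to the right as $j$ grows. By convexity the increment is nonnegative and nondecreasing in $j$, and so is $w_j$. Thus $\beta_{hl}\ge\beta_{h,l-1}$, and this sum too is nonnegative by (10). Hence (11) is nonnegative, which proves (9). □

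## V. SADDLE POINT AND ALGORITHM

### A. Computing the Minimax Denoiser

For each level $t$ choose a deterministic DUDE($t$), denoted $f_t$, with $f_0$ the identity. Let $g(t)=L'(t,f_t)$.

**Algorithm:** input a context model, an interval $[a,b]$ and a number of steps $T\ge1$.

1. If $g(a)\le0$, return $f_a$. If $g(b)\ge0$, return $f_b$.
2. Set $t_-=a$ and $t_+=b$.
3. Repeat $T$ times: let $t=(t_-+t_+)/2$; if $g(t)>0$ set $t_-=t$, and otherwise set $t_+=t$.
4. Return the mixture $\gamma f_{t_-}+(1-\gamma)f_{t_+}$, where $\gamma g(t_-)+(1-\gamma)g(t_+)=0$.

*Theorem 2:* Let $Q$ be hierarchical and $0\le a\le b$. Consider a model with $N$ contexts in which $p_{c,b}R_1\ge0$ for all $c$. Then $\rho$ is concave on $[0,b]$. There are a level $t^*\in[a,b]$ and a mixture $f^*$ of two deterministic DUDE($t^*$) rules such that
$$L(t,f^*)\le L(t^*,f^*)\le L(t^*,f)\qquad\text{for all }t\in[a,b]\text{ and all rules }f.$$
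The algorithm uses $O(NMT)$ operations. The worst-case loss of its output is at most $\overline\mu+\delta'(0)(b-a)2^{-T}$.

**Proof:** For $t\le b$ we have $p_{c,t}R_1=p_{c,b}R_1\Pi_{b-t}\ge0$. Lemma 2 therefore gives
$$\rho(t')\le L(t',f_t)\le\rho(t)+g(t)(t'-t)\qquad(0\le t\le b,\ t'\in\mathbb R). \tag{12}$$
So $\rho$ is concave on $[0,b]$ and $g$ is nonincreasing there. Also $g(0)=\delta'(0)$, since the identity has loss $\delta(t)$.

If the algorithm stops in step 1, then (12) shows that the returned rule and the corresponding endpoint form a saddle point. Otherwise $g(t_-)>0\ge g(t_+)$ throughout. Averaging (12) at $t_-$ and $t_+$ shows that the returned rule has loss, at every level, at most
$$\gamma\rho(t_-)+(1-\gamma)\rho(t_+)+\gamma g(t_-)(t_+-t_-)\le\underline\mu+\delta'(0)(b-a)2^{-T}.$$

As $T\to\infty$, both $t_-$ and $t_+$ converge to some $t^*$. There are finitely many deterministic rules, so along a subsequence the rules $f_{t_-}$ and $f_{t_+}$ are fixed and $\gamma$ converges. By continuity both rules are DUDE($t^*$) rules, and the limiting mixture $f^*$ has loss at most $\rho(t^*)$ at every level. This is the saddle point.

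The tree of blocks has fewer than $2M$ nodes. In each context, one pass up this tree and one pass down compute $p_{c,t}$ and $p_{c,t}Q$. Two more passes compute $f_t$ for $t>0$, because
$$\max_xp(x)\Pi_t(x,z)=\max_h\ \pi_h\max_{x\in B_h(z)}p(x),$$
where $B_h(z)$ is the block of $\mathcal P_h$ containing $z$. Each value of $g$ thus costs $O(NM)$ operations. □

The hypothesis of Theorem 2 holds whenever $b$ is feasible. This proves that 3) implies 1) in Theorem 1.

For the $M$-ary symmetric channel $R_1=J$, so the hypothesis holds for every context model, including empirical ones. Hence $f^*$ exactly solves the optimization problems (13) and (42) of [3], and can serve as the minimizer in the universal scheme built there. Each bisection step costs $O(M^{2k+1})$ operations, against the $O(M^{6k})$ quoted in [3] for the convex programs of the binary case. Step 1 also shows that the plug-in scheme of [3], which runs the DUDE at the largest feasible level $b$, is minimax whenever $g(b)\ge0$.

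### B. The Binary Symmetric Channel

Put $\theta=1-2\delta$ and $m_c=|2q_c(1)-1|$. In context $c$, copying the observation has loss $(1-\theta)/2$, and outputting the majority symbol has loss $(1-m_c/\theta)/2$. The other two deterministic rules are no better. For $\delta\in[0,\Delta]$, Theorem 2 gives
$$\overline\mu_k=\frac12-\frac12\,\min_{1-2\Delta\le\theta\le1}\ \sum_c\omega_c\max\Big\{\theta,\frac{m_c}{\theta}\Big\}. \tag{13}$$

The proof of [3, Theorem 2] asserts a strict gap for a Bernoulli(0.18) output, with $\delta$ on the grid $\{0,0.01,\dots,0.49\}$. Here $m_c=0.64$. The equal mixture of the two rules above has loss
$$\frac12-\frac14\Big(\theta+\frac{0.64}{\theta}\Big)\le0.1$$
for every $\theta>0$. The Bayes loss at the grid point $\delta=0.1$ is $0.1$. So minimax and maximin both equal $0.1$ in that example.

A grid can produce a gap for other sources, such as Bernoulli(0.01). Theorem 2 shows that every such gap is caused by the holes in the grid.

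## VI. MINIMAX ≠ MAXIMIN FOR ALL OTHER NOISE

The gap arises when the most likely input symbol becomes less likely as more of the randomness is attributed to the channel. We begin with an instance.

*Example 1:* Let a symbol be a pair of signs, each flipped independently with probability $(1-\theta)/2$, where $\theta\in[0.001,0.003]$. Put $\kappa=0.003/\theta\in[1,3]$. The memoryless inputs
$$p(x_1,x_2)=\tfrac14\big[1+0.075\,\kappa(x_1+x_2)-0.05\,\kappa^2x_1x_2\big]$$
all give the same output law. Each has an entry of at least $1.1/4$, so $\underline\mu\le0.725$. The mixture of the inputs at $\kappa=1$ and $\kappa=3$, with weights $0.9$ and $0.1$, has largest entry $1.09/4$. Every channel entry is at most $1.003^2/4$. Hence $\overline\mu\ge1-1.003^2\cdot1.09/4>0.7258$.

For the general converse the interval must start at zero, and $Q$ need not be symmetric or diagonalizable. Call $Q$ *gap-free* if $\overline\mu=\underline\mu$ on $[0,b]$ for every context model and every $b$ such that all $p_{c,b}\ge0$.

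### A. From Sources to Context Models

*Lemma 3:* Statement 2) of Theorem 1 implies that $Q$ is gap-free.

**Proof:** Fix a model and $b$ with all $p_{c,b}\ge0$. Merging contexts that have the same $q_c$ changes neither value in (3), so assume the $q_c$ are distinct.

Let $(Y_i)$ be the stationary Markov chain on contexts which at each step is redrawn from $\omega$ with probability $\eta>0$, and otherwise stays put. Given this chain, draw the $Z_i$ independently with laws $q_{Y_i}$. This is an ergodic hidden Markov process. Every $t\le b$ is feasible for it, with inputs drawn from $p_{Y_i,t}$.

Given $Y_0$, the pair $(X_0,Z_0)$ is independent of $(Z_i)_{i\ne0}$, and the conditional law of the latter does not depend on $t$. Averaging a sliding window denoiser over $(Z_i)_{i\neq0}$ therefore gives a rule for the model with the same loss at every $t\le b$. Thus $\overline\mu\le\overline\mu_\infty$.

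Given $\varepsilon\in(0,1)$, choose $k$ so that $2k$ independent samples from $q_c$ identify $c$ with error probability at most $\varepsilon$, and take $\eta=\varepsilon/2k$. Then $Y_0$ can be guessed from the window with error probability at most $2\varepsilon$, so $\underline\mu_\infty\le\underline\mu+2\varepsilon$. By 2), $\overline\mu\le\underline\mu+2\varepsilon$, and $\varepsilon$ is arbitrary. □

### B. A Limiting Game

Write $W_s=\Pi_{-s}$. Let $H$ be the space of real row vectors with zero sum. The largest entry of $u\in H$, written $\max u$, is nonnegative. Let $\lambda>0$ be the smallest real part of a nonzero eigenvalue of $-Q$.

*Lemma 4:* Let $Q$ be gap-free, and let $u_1,\dots,u_m\in H$ satisfy
$$G(v):=e^{-\lambda v}+\sum_{c=1}^m\max(u_cW_v)\ \ge\ G(0)\qquad\text{for all real }v. \tag{14}$$
Then for every $s>0$ there are maximizers $x_c$ of $u_c$ such that
$$\sum_c(u_cW_s)(x_c)\ge0. \tag{15}$$

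**Proof:** Define
$$K(t)=\frac1M\sum_z\max_x\Pi_t(x,z)-\frac1M.$$
For a uniform input, the best probability of correct reconstruction is $1/M+K(t)$. The function $K$ is continuous, and it is nonincreasing because $\Pi_{t+v}=\Pi_v\Pi_t$. The columns of $\Pi_t-J$ sum to zero, so $K(t)$ is comparable to $\|\Pi_t-J\|>0$. The spectral radius formula then gives $h(t):=\log K(t)+\lambda t=o(t)$.

Fix $\varepsilon\in(0,\lambda/2)$. As in Ekeland's variational principle [11], let $\tau$ minimize $h(t)+\varepsilon|t-t_0|$ over $t\ge0$. Since $h(t)=o(t)$, taking $t_0$ large ensures $\tau\ge1/\varepsilon$. The triangle inequality gives $h(t)\ge h(\tau)-\varepsilon|t-\tau|$, that is,
$$K(\tau+v)\ge K(\tau)\,e^{-\lambda v-\varepsilon|v|}\qquad(v\ge-\tau). \tag{16}$$

Choose $\alpha>0$, independent of $\varepsilon$, so that every $\mathsf U+\alpha u_cW_s$ is a distribution. Consider the model with
$$q_0=\mathsf U,\qquad q_c=(\mathsf U+\alpha u_c)\Pi_\tau\quad(1\le c\le m).$$
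The weights are proportional to $1/K(\tau)$ for context $0$ and to $1/\alpha$ for each of the others. Take $b=\tau+s$. For $c\ge1$ we have $p_{c,\tau+v}=\mathsf U+\alpha u_cW_v$, so all $p_{c,b}\ge0$.

Let $S_c(v,f)$ be the probability of correct reconstruction in context $c$ at level $\tau+v$, and put
$$A(v,f)=\frac{S_0(v,f)-1/M}{K(\tau)}+\frac1\alpha\sum_{c=1}^m\big(S_c(v,f)-1/M\big).$$
This is a fixed decreasing affine function of $L(\tau+v,f)$. Since $Q$ is gap-free,
$$V:=\min_v\max_fA(v,f)=\max_f\min_vA(v,f),$$
where $v$ ranges over $[-\tau,s]$.

To bound $V$ from below, use the Bayes rule in context $0$ and the best constant rule in each other context. By (16),
$$V\ge\inf_{v\le s}\Big\{e^{-\lambda v-\varepsilon|v|}+\sum_c\max(u_cW_v)\Big\}.$$
The first term exceeds $G(0)$ for all $v$ below a constant independent of $\varepsilon$. On the remaining compact interval the expression converges uniformly to $G(v)$ as $\varepsilon\to0$. Thus $V\ge G(0)-o(1)$.

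To bound $V$ from above, take $v\in\{0,s\}$. Context $0$ contributes at most $K(\tau+v)/K(\tau)\le1$. For $c\ge1$, let $\bar f_c$ be the distribution $\frac1M\sum_zf_c(\cdot|z)$. Since $\Pi_{\tau+v}\to J$ as $\varepsilon\to0$,
$$\frac{S_c(v,f)-1/M}{\alpha}=\sum_x\bar f_c(x)(u_cW_v)(x)+o(1),$$
uniformly in $f$. Averaging over $v=0$ and $v=s$ with weights $1-\gamma$ and $\gamma$ gives
$$V\le1+\sum_c\max\big((1-\gamma)u_c+\gamma u_cW_s\big)+o(1).$$

Letting $\varepsilon\to0$ in the two bounds, we obtain for every $\gamma\in(0,1)$
$$\sum_c\max\big((1-\gamma)u_c+\gamma u_cW_s\big)\ge\sum_c\max u_c.$$
For small $\gamma$, each maximum on the left is attained at a maximizer $x_c$ of $u_c$. Then $\sum_c(u_cW_s)(x_c)\ge\sum_c\max u_c\ge0$. □

*Lemma 5:* If $Q$ is gap-free, then $-Q$ has real spectrum, and there is a constant $C_0$ such that
$$W_s(y,x)\le C_0e^{\lambda s}\qquad(y\ne x,\ s>0). \tag{17}$$

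**Proof:** Suppose first that $-Q$ has a nonreal eigenvalue $\zeta$ with real part $\lambda$, and let $\xi$ be a left eigenvector. Its entries sum to zero. The function $v\mapsto e^{-\lambda v}\max\operatorname{Re}(e^{\zeta v}\xi)$ is positive and periodic. After multiplying $\xi$ by a complex scalar, we may assume that its minimum is $1$ and is attained at $v=0$.

Then $u_1=\operatorname{Re}\xi$ satisfies (14) with $m=1$, since $G(v)\ge2\cosh\lambda v\ge2=G(0)$. At $s=\pi/|\operatorname{Im}\zeta|$ we have $u_1W_s=-e^{\lambda s}u_1$, which contradicts (15). So $\lambda$ is the only eigenvalue with real part $\lambda$. Fix $\phi\in H$ with $\phi W_v=e^{\lambda v}\phi$ and $\max\phi=1$.

Now let $u\in H$ have $\|u\|_\infty\le1$ and a unique maximizer $x$. Put $\ell=-(uQ)(x)$ and
$$D(v)=\max(uW_v)-u(x)-\frac{\ell}{\lambda}(e^{\lambda v}-1).$$
There is a constant $C_1$, depending only on $Q$, such that $D(v)\ge-C_1(\cosh\lambda v-1)$ for all $v$. For $|v|\le1$ this follows from $\max(uW_v)\ge(uW_v)(x)$ and Taylor's theorem. For $|v|\ge1$ it follows from $\max(uW_v)\ge0$.

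Choose $\beta>0$, depending only on $Q$, with $\beta C_1\le2$ and $\beta|\ell|<\lambda$ for all such $u$. Take $u_1=\beta u$ and $u_2=(1-\beta\ell/\lambda)\phi$. Then
$$G(v)-G(0)=2(\cosh\lambda v-1)+\beta D(v)\ge0.$$
By (15), $\beta(uW_s)(x)+2e^{\lambda s}\ge0$.

Let $e_y$ denote the point mass at $y$. For $y\ne x$, apply the last inequality to $u=(1-\eta)(\mathsf U-e_y)+\eta(e_x-\mathsf U)$, and let $\eta\downarrow0$. This gives $W_s(y,x)\le1/M+2e^{\lambda s}/\beta$, and hence (17).

Finally, the rows of $W_s$ sum to one. By Gershgorin's theorem and (17), every eigenvalue $\zeta$ of $-Q$ satisfies $\operatorname{Re}e^{\zeta s}\ge1-2MC_0e^{\lambda s}$. A nonreal $\zeta$ would have $\operatorname{Re}\zeta>\lambda$, and would violate this bound at large odd multiples of $\pi/|\operatorname{Im}\zeta|$. □

### C. Recovering the Hierarchy

*Lemma 6:* If $-Q$ has real spectrum and (17) holds, then $Q$ is hierarchical.

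**Proof:** Let $\lambda_0>\dots>\lambda_r=0$ be the distinct eigenvalues of $-Q$, so that $\lambda_{r-1}=\lambda$. Let $E_j$ be the projections onto the generalized eigenspaces, and put $R_j=E_j+\dots+E_r$. Then $R_0=I$ and $R_r=J$, and the eigenvalue $0$ is simple.

Fix $j<r$. Suppose that $R_0,\dots,R_j$ average over nested partitions $\mathcal P_0,\dots,\mathcal P_j$, and that $\lambda_0,\dots,\lambda_{j-1}$ are semisimple. This holds for $j=0$. We extend it to $j+1$.

The matrix $W_s(I-R_j)=\sum_{i<j}e^{\lambda_is}(R_i-R_{i+1})$ vanishes between different blocks of $\mathcal P_j$. So the entries of $W_sR_j$ between different blocks obey (17). Moreover, $W_sR_j=R_jW_sR_j$ is constant on each product of two blocks.

Let $e+1$ be the size of the largest Jordan block for $\lambda_j$. As $s\to\infty$,
$$s^{-e}\exp(-\lambda_js)\,W_sR_j\to F\ne0,$$
where $F=E_j$ if $e=0$ and $F$ is nilpotent if $e>0$. The rows of $F$ sum to zero, and $F$ is constant on each product of two blocks.

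If $e>0$ or $j<r-1$, then (17) forces $F\le0$ between different blocks. In that case every nonzero row of $F$ has a positive diagonal entry, so $\operatorname{tr}F>0$ and $F$ is not nilpotent. Therefore $e=0$, and $\lambda_j$ is semisimple.

If $j=r-1$, then $R_{j+1}=J$ and the step is complete. Otherwise $R_{j+1}=R_j-F$ is nonnegative between different blocks. Within a block its entries equal its diagonal entries, and by (1) these all equal $\operatorname{tr}R_{j+1}/M>0$. So $R_{j+1}$ is a doubly stochastic idempotent matrix.

Such a matrix has no transient states. Being equal to all of its powers, it averages over its communicating classes. These classes have equal size because the diagonal is constant. They form a partition strictly coarser than $\mathcal P_j$, because $R_{j+1}R_j=R_{j+1}\ne R_j$. This completes the induction.

We conclude that $Q=-\sum_j\lambda_jE_j=\sum_{j=1}^r(\lambda_{j-1}-\lambda_j)(R_j-I)$, which is (4). □

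Lemmas 3, 5 and 6 show that 2) implies 3). The proof of Theorem 1 is complete.

## VII. BEYOND EQUAL ERROR PROBABILITIES

Without (1), symmetry of $Q$ is not necessary for equality. Consider noise that replaces a symbol by an independent draw from a known distribution $\nu$:
$$\Pi_t(x,z)=e^{-t}\,\mathbb 1_{x=z}+(1-e^{-t})\,\nu(z). \tag{18}$$
This includes salt-and-pepper noise, the Z-channel and, after rescaling $t$, every nontrivial semigroup of binary channels.

*Theorem 3:* For the channels (18), $\overline\mu=\underline\mu$ for every context model and every interval $[a,b]$.

**Proof:** In one context, $p_t=\nu+e^t(q-\nu)$. For a deterministic map $d$, the corresponding inner sum in (2) has the form $\alpha e^t+\beta+\gamma e^{-t}$, with
$$\gamma=\sum_z\nu(d(z))\big(\mathbb 1_{d(z)=z}-\nu(z)\big).$$
If $d\circ d=d$, then
$$\gamma=\sum_{x:\,d(x)=x}\nu(x)\big(1-\nu(d^{-1}(x))\big)\ge0.$$
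At every level some Bayes map has this property. Indeed, if $x^*$ maximizes $p_t$, we may take $d(x^*)=x^*$ and $d(z)\in\{z,x^*\}$ for all $z$.

Restrict $f$ to the convex hull of the rules that use such maps in every context. This leaves $\rho$ unchanged. On this compact convex set $L$ is continuous, affine in $f$ and concave in $e^t$. The minimax theorem [12] allows us to exchange the minimum and the maximum, which gives $\overline\mu\le\underline\mu$. □

## VIII. CONCLUSIONS

Among irreducible channel semigroups with an input-independent error probability, minimax equals maximin for every source exactly when the rates are ultrametric. In that case the minimax denoiser is a DUDE with randomized tie-breaking, and only one scalar has to be computed. This settles the symmetric channels of [3] on every alphabet.

The converse uses sources at high noise levels, and the gaps it produces can be small. We have not determined how large the gap can be, which semigroups have no gap at low noise, or the full characterization without (1).
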